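\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hp}{\hat p}
\newcommand{\hq}{\hat q}
\newcommand{\lr}{\lambda_r}
\newcommand{\lo}{\lambda_o}
\newcommand{\hlo}{\hat\lambda_o}
\newcommand{\hle}{\hat\lambda_e}

\title{A Short Analysis of the Alignment Error of Tangent Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tangent distance method registers two images by linearizing the manifold of transformed versions of one of them, usually after low-pass filtering. The main theorem of Vural and Frossard describes how the resulting error depends on the filter size and the noise level. Its proof is a long computation in a dictionary of Gaussian atoms. We derive the same rates in about a page from Taylor's formula and Young's inequality. The derivation covers general transformation models under the convention of the original proof that there is a largest filter size. We show that without this convention the theorem is false, even for a noiseless Gaussian pattern. A second short argument then shows that the actual error does obey the stated rates at all filter sizes for translations combined with rotations and isotropic scalings, under moment conditions on the images.
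\end{abstract}

\textit{Keywords.} Tangent distance, multiscale registration, Gaussian smoothing, Gauss--Newton method, image moments.

\section{Introduction}

Image registration looks for the geometric transformation that brings a reference image closest to a target image. The transformed versions of the reference form a manifold, and the task is to find its nearest point to the target. The tangent distance method \cite{Simard} replaces the manifold by a tangent space, which leaves a linear least squares problem. This approximation is only local, so in practice both images are first smoothed, and the smoothing is reduced as the estimate improves \cite{LK,VL}.

Vural and Frossard \cite{VF} quantified the effect of smoothing. Let $\rho$ be the size of the Gaussian filter, $s=(1+\rho^2)^{1/2}$, and $\nu$ the noise level. Put $\chi=0$ if the transformations involve no scale change, that is, if they are isometries, and $\chi=1$ otherwise. Their main result \cite[Theorem 2]{VF} bounds the alignment error by the sum of an explicit curvature term $\hat E_1$ and an explicit noise term $\hat E_2$, and states that
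\begin{equation}
\label{eq:rates}
\hat E_1=O(1+s^{-1}),\qquad \hat E_2=O\big((\nu+\chi)\,s\big).
\end{equation}
The proof expands the image and the noise in Gaussian atoms, estimates four families of integrals over pairs of atoms, and computes how far filtering is from commuting with a scale change.

We first show that these computations can be removed. \textbf{All the smoothing estimates behind \eqref{eq:rates} are cases of one convolution inequality.} The original proof fixes the effective support of the images according to the largest filter size in use \cite[footnote in Appendix C.1]{VF}. Under that convention we prove the theorem for general transformation models. For translations of a pattern with nonzero integral we prove it for all filter sizes.

Next, we ask whether the convention is needed. \textbf{As a statement about all $\rho\ge0$, \eqref{eq:rates} fails once rotations or scalings are allowed.} We therefore do not prove the unrestricted statement, and no proof of it exists. However, \textbf{the two error components that $\hat E_1$ and $\hat E_2$ bound do satisfy \eqref{eq:rates} for all $\rho\geq 0$} in the three transformation models tested in \cite{VF}. This requires a pattern with nonzero integral, distinct principal axes if rotations are estimated, and localized noise. Examples show that none of these three requirements can be deleted.

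Section \ref{sec:setting} sets up the problem. Section \ref{sec:analysis} gives the error bound and its rates, and Section \ref{sec:large} treats large filters. Earlier work is discussed in Section \ref{sec:related}, and Section \ref{sec:conclusion} concludes. The new proof of the theorem of \cite{VF} consists of Appendices \ref{app:one} and \ref{app:two}. The other two appendices concern large filters only.

\section{Multiscale Registration with Tangent Distance}
\label{sec:setting}

We write $\|\cdot\|$ for the norm of $L^2(\R^2)$ and for operator norms, $|\cdot|$ for Euclidean norms, and $\|\cdot\|_1$ for the $\ell^1$-norm of a parameter vector. Points of the plane are $X=(x,y)$, and $\F f(\xi)=\int f(X)e^{-i\xi\cdot X}dX$.

Let $\Lambda\subset\R^d$ be compact and convex. A transformation model is a $C^2$ map $a:\Lambda\times\R^2\to\R^2$ such that each $a_\lambda=a(\lambda,\cdot)$ is a diffeomorphism. It acts on patterns by $f_\lambda=f\circ a_\lambda$. Derivatives in $\lambda$ are denoted by $\partial_i,\partial_{ij}$, and spatial derivatives by $\nabla$. Let $p\in C^2(\R^2)$ be the reference pattern and $q\in L^2(\R^2)$ the target.

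As in \cite[Appendix C.1]{VF}, the model may grow polynomially, provided that the decay of $p$ compensates for it. Precisely, we assume that for some constant $M$ and some weight $w(Y)=(1+|Y|)^k$ with $k\ge0$,
\begin{equation}
\label{eq:growth}
\big(1+|\partial_i a(\lambda,X)|^2+|\partial_{ij}a(\lambda,X)|\big)\big(1+|\det Da_\lambda^{-1}(Y)|\big)\le M\,w(Y),\qquad Y=a_\lambda(X),
\end{equation}
and that $w\nabla^l p\in L^2$ for $l=0,1,2$. One can take $k=0$ for translations and $k=2$ for any affine model.

The filter is $g_\rho(X)=(\pi\rho^2)^{-1}e^{-|X|^2/\rho^2}$. We put $\hat f=g_\rho*f$, with $\hat f=f$ at $\rho=0$. In $\hp_\lambda=\hp\circ a_\lambda$ the filter is applied first. Let $\lo$ and $\hlo$ minimize $\|q-p_\lambda\|$ and $\|\hq-\hp_\lambda\|$ over $\Lambda$, respectively, and set
\[
n=q-p_{\lo},\qquad \nu=\|n\|,\qquad \tilde n=\hq-\hp_{\hlo}.
\]

Fix a reference parameter $\lr\in\Lambda$. Define $J:\R^d\to L^2$ by $J\zeta=\sum_i\zeta^i\partial_i\hp_{\lr}$. The metric tensor is $G=J^*J$, and $\eta$ is its smallest eigenvalue. The method is defined only if $\eta>0$, so we assume this throughout the range of filter sizes considered. The tangent distance estimate is
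\[
\hle=\lr+J^+(\hq-\hp_{\lr}),\qquad J^+=G^{-1}J^*.
\]
Since $J^+J=I$, its error splits exactly into a curvature component and a noise component:
\begin{equation}
\label{eq:split}
\hle-\hlo=e_1+e_2,\qquad
e_1=J^+\big(\hp_{\hlo}-\hp_{\lr}-J(\hlo-\lr)\big),\qquad e_2=J^+\tilde n.
\end{equation}

The symbol $\lesssim$ denotes an inequality up to a constant factor, and $\asymp$ denotes such inequalities in both directions. Constants may depend on $p$, the model, $\lr$, and the numbers $\rho_{\max}$ and $B$ when these occur in the hypotheses. They do not depend on $\rho$, on $\nu$, or otherwise on $q$.

\section{Analysis of the Alignment Error}
\label{sec:analysis}

\subsection{Error bound at a fixed filter size}

Let
\[
K=\max_{i,j}\sup_{\lambda\in\Lambda}\|\partial_{ij}\hp_\lambda\|,\qquad \delta=\|\hlo-\lr\|_1 .
\]
Note that $\delta\lesssim1$, because $\Lambda$ is compact. The two terms defined in \cite{VF} are
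\begin{equation}
\label{eq:E}
\hat E_1=\tfrac12K\eta^{-1}\sqrt{\tr G}\;\delta^2,\qquad
\hat E_2=\sqrt d\,K\eta^{-1}\|\tilde n\|\,\delta .
\end{equation}

\begin{theorem}
\label{thm:one}
We have $|e_1|\le\hat E_1$. If $\hlo$ is interior to $\Lambda$, as assumed in \cite{VF}, then also $|e_2|\le\hat E_2$, and hence $|\hle-\hlo|\le\hat E_1+\hat E_2$.
\end{theorem}

This is \cite[Theorem 1]{VF} for the filtered pair, and Appendix \ref{app:one} gives a proof in a few lines. The first term bounds a Taylor remainder. The second measures how much the tangent vectors change between $\lr$ and $\hlo$, where they are orthogonal to $\tilde n$.

\subsection{Variation of the bound with filtering}

The rates \eqref{eq:rates} hold up to the single factor
\[
\kappa=s^{2k}/(s^4\eta).
\]

\begin{theorem}
\label{thm:two}
Suppose either that $\rho\in[0,\rho_{\max}]$, or that $\rho\in[0,\infty)$, $wp\in L^1$ and $\|n\|_{L^1}\le B\nu$. Then
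\begin{equation}
\label{eq:main}
\hat E_1\lesssim\kappa\,(1+s^{-1})\,\delta^2,\qquad
\hat E_2\lesssim\kappa\,(\nu+\chi)\,s\,\delta .
\end{equation}
Moreover, $\kappa\lesssim1$ and the rates \eqref{eq:rates} hold in each of the following cases.
\begin{itemize}
\item[(a)] The filter size ranges over $[0,\rho_{\max}]$. The model and the noise $n\in L^2$ are arbitrary.
\item[(b)] The filter size ranges over $[0,\infty)$, the model is $a_\lambda(X)=X-\lambda$, and $p\in L^1$ has $\int p\ne0$. The noise $n\in L^2$ is arbitrary. In this case $\hat E_1\lesssim s^{-1}\delta^2$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:two}. To estimate a derivative of $g_\rho*p$, we let it fall on $p$ when $\rho$ is small and on $g_\rho$ when $\rho$ is large. The offset $\chi$ needs no computation. Filtering and transforming in either order give patterns that already have the required size, so their difference does too.

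The two factors of $\kappa$ correspond to two quantities that \cite{VF} treats as constants. The factor $s^{2k}$ accounts for the growth of the model over the spreading support of $\hp$. The factor $s^4\eta$ compares the smallest eigenvalue with the decay rate assigned to it in \cite[Appendix B]{VF}. Thus \eqref{eq:main} is the original estimate with these quantities displayed, and case (a) is the original theorem under the convention of its proof. On a bounded range, however, powers of $s$ can be absorbed in the constants. The exponents in \eqref{eq:rates} are tested only as $\rho\to\infty$, which we consider next.

\section{Analysis of the Error at Large Filter Sizes}
\label{sec:large}

A \emph{similarity model} is given by
\[
a_\lambda^{-1}(Y)=b+\sigma R_\theta Y,\qquad \lambda=(\sigma,b,\theta),
\]
where $\sigma>0$, $b\in\R^2$, and $R_\theta$ is the rotation by $\theta$. We allow either or both of $\sigma=1$ and $\theta=0$ to be frozen and removed from $\lambda$. This includes the three families of transformations in the experiments of \cite{VF}. Here $\chi=0$ exactly when $\sigma$ is frozen.

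\subsection{Growth of the upper bound}

\begin{proposition}
\label{prop:one}
Let $p=q=e^{-x^2-y^2/2}$, and take a similarity model in which $\theta$ or $\sigma$ is free. Let $\Lambda$ be a small box around the identity, and let $\lr$ be a nonzero translation. Then $\hat E_1\gtrsim s$, so \eqref{eq:rates} fails as $\rho\to\infty$.
\end{proposition}

The calculation is in Appendix \ref{app:examples}. The tangent vectors for scaling, translation and rotation have norms of orders $s^{-1}$, $s^{-2}$ and $s^{-3}$. Hence $\eta$ and $\tr G$ do not decay at a common rate.

\subsection{Rates for the actual error}

The growth in Proposition \ref{prop:one} comes from summarizing $G$ by its trace and smallest eigenvalue. The rates are recovered by treating the three kinds of parameters separately.

\begin{theorem}
\label{thm:three}
Consider a similarity model, and let $\int|X|^l|p|<\infty$ for every $l\geq 0$. Assume that
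\begin{itemize}
\item[(i)] $m=\int p\neq0$;
\item[(ii)] if $\theta$ is free, the matrix $S=m^{-1}\int(X-\bar X)(X-\bar X)^Tp$ has distinct eigenvalues, where $\bar X=m^{-1}\int Xp$;
\item[(iii)] $\int(1+|X|)|n|\le B\nu$.
\end{itemize}
Then, for all $\rho\ge0$,
\[
|e_1|\lesssim\delta^2,\qquad |e_2|\lesssim(\nu+\chi)\,s .
\]
In particular, $|\hle-\hlo|\le|e_1|+|e_2|$, and these two terms have the rates \eqref{eq:rates}.
\end{theorem}

Appendix \ref{app:three} contains the proof. After each normal equation is multiplied by a suitable power of $\rho$, the system becomes smooth in $t=\rho^{-2}$ up to $t=0$, where its matrix is triangular. Conditions (i) and (ii) make the diagonal nonzero. Informally, a heavily blurred image reveals its scale through its integral, its position through its centroid, and its orientation through its principal axes.

Condition (iii) holds when $n$ is a multiple of a fixed finite sum of Gaussian atoms. By the Cauchy--Schwarz inequality, it also holds for all noise supported in a fixed bounded set.

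\begin{proposition}
\label{prop:two}
Theorem \ref{thm:three} becomes false if any one of (i), (ii), (iii) is deleted, or if arbitrary affine models are allowed. In each case there is a fixed pair $p,q$ for which $\hlo$ is the same interior point for all $\rho$, while $|\hle-\hlo|\gtrsim s^2$ for large $\rho$.
\end{proposition}

The examples are given in Appendix \ref{app:examples}. They show that the unrestricted form of \eqref{eq:rates} cannot be rescued by a better choice of $\hat E_1$ and $\hat E_2$.

\section{Discussion of Related Work}
\label{sec:related}

The closest work is \cite{VF}. The formulation, the splitting \eqref{eq:split}, the bound \eqref{eq:E} and the rates \eqref{eq:rates} are due to its authors. We also keep two steps of their argument: the chain rule reduction to spatial derivatives, and the use of $\lo$ as a competitor for $\hlo$. Lemma \ref{lem:young} below replaces their Gaussian dictionary and the computations behind their Lemmas 2 and 3. We know of no other proof of their theorem, and no earlier version of the results in Section \ref{sec:large}.

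The tools are classical. A tangent distance step is a Gauss--Newton step, and the proof of Theorem \ref{thm:one} is the usual local analysis of that method \cite[Section 10.2]{DS}; see \cite{FGO} for a more general treatment. Lemma \ref{lem:young} is the standard heat kernel estimate with a polynomial weight. Lower bounds on heat decay through the Fourier transform near the origin, as in Theorem \ref{thm:two}(b), are developed in \cite{BS,Br}. The expansion of a smoothed function in its moments, including the gain from a vanishing integral in \eqref{eq:meanzero}, is found in \cite{DZ}. Registration by centroids and principal axes is also an established technique \cite{Alpert}. These last two ideas underlie Theorem \ref{thm:three}.

For translations, the effects of smoothing and noise on registration are studied in \cite{LC,RM,VF2}. Mobahi, Zitnick and Ma \cite{MZM} start from the observation that isotropic blur is not well adapted to more general motions, and derive other kernels. More recently, Leeb \cite{Leeb} bounds the effect of deformations on Gaussian scale-space metrics, and Kruse et al.\ \cite{Kruse} give a conditional guarantee for a coarse-to-fine Newton method on three-dimensional rotations. These last three works concern objectives or algorithms different from the one studied here.

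\section{Conclusion}
\label{sec:conclusion}

On a bounded range of filter sizes, the alignment error theorem of Vural and Frossard follows from Taylor's formula and Young's inequality. For translations of a pattern with nonzero integral, the same argument covers all filter sizes. With rotations or scalings their bound can grow faster than stated, but for similarity models the actual error retains the stated rates under moment conditions. For other models and unbounded filter sizes we obtain only \eqref{eq:main}, and the factor $\kappa$ cannot be removed from it in general.

\begin{thebibliography}{99}
\small
\bibitem{Simard} P. Simard, Y. LeCun and J. Denker, ``Efficient pattern recognition using a new transformation distance,'' in \emph{Advances in Neural Information Processing Systems 5}, 1992.
\bibitem{LK} B. D. Lucas and T. Kanade, ``An iterative image registration technique with an application to stereo vision,'' in \emph{Proc. IJCAI}, 1981.
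\bibitem{VL} N. Vasconcelos and A. Lippman, ``A multiresolution manifold distance for invariant image similarity,'' \emph{IEEE Trans. Multimedia}, vol. 7, 2005.
\bibitem{VF} E. Vural and P. Frossard, ``A study of image analysis with tangent distance,'' arXiv:1401.2529. Journal version: ``Analysis of image registration with tangent distance,'' \emph{SIAM J. Imaging Sci.}, vol. 7, no. 4, pp. 2860--2915, 2014. Our numbering and comments refer to the arXiv text.
\bibitem{DS} J. E. Dennis and R. B. Schnabel, \emph{Numerical Methods for Unconstrained Optimization and Nonlinear Equations}, Prentice-Hall, 1983.
\bibitem{FGO} O. P. Ferreira, M. L. N. Gon\c{c}alves and P. R. Oliveira, ``Local convergence analysis of Gauss-Newton's method under majorant condition,'' arXiv:1003.5004.
\bibitem{BS} C. Bjorland and M. E. Schonbek, ``Poincar\'e's inequality and diffusive evolution equations,'' arXiv:0711.1626.
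\bibitem{Br} L. Brandolese, ``Characterization of solutions to dissipative systems with sharp algebraic decay,'' arXiv:1509.05928.
\bibitem{DZ} J. Duoandikoetxea and E. Zuazua, ``Moments, masses de Dirac et d\'ecomposition de fonctions,'' \emph{C. R. Acad. Sci. Paris S\'er. I}, vol. 315, 1992.
\bibitem{Alpert} N. M. Alpert, J. F. Bradshaw, D. Kennedy and J. A. Correia, ``The principal axes transformation: a method for image registration,'' \emph{J. Nucl. Med.}, vol. 31, 1990.
\bibitem{LC} M. Lef\'ebure and L. D. Cohen, ``Image registration, optical flow and local rigidity,'' \emph{J. Math. Imaging Vision}, vol. 14, 2001.
\bibitem{RM} D. Robinson and P. Milanfar, ``Fundamental performance limits in image registration,'' \emph{IEEE Trans. Image Process.}, vol. 13, 2004.
\bibitem{VF2} E. Vural and P. Frossard, ``Analysis of descent-based image registration,'' arXiv:1302.3785.
\bibitem{MZM} H. Mobahi, C. L. Zitnick and Y. Ma, ``Seeing through the blur,'' in \emph{Proc. IEEE CVPR}, 2012.
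\bibitem{Leeb} W. Leeb, ``On the stability of scale-space metrics,'' arXiv:2606.27605.
\bibitem{Kruse} F. Kruse, V. Debarnot, V. Kishore and I. Dokmani\'c, ``Fast volume alignment by frequency-marched Newton method,'' arXiv:2603.15285.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:one}}
\label{app:one}

\begin{proof}
The constant $K$ is finite by \eqref{eq:chain} below. For $\lambda,\mu\in\Lambda$, Taylor's formula with integral remainder and Minkowski's inequality give
\[
\Big\|\hp_\mu-\hp_\lambda-\sum_i(\mu^i-\lambda^i)\partial_i\hp_\lambda\Big\|\le\tfrac12K\|\mu-\lambda\|_1^2,
\qquad
\|\partial_i\hp_\mu-\partial_i\hp_\lambda\|\le K\|\mu-\lambda\|_1 .
\]
Since $J^+(J^+)^*=G^{-1}$, we have $\|J^+\|=\eta^{-1/2}\le\eta^{-1}\sqrt{\tr G}$. The first inequality thus gives $|e_1|\le\hat E_1$. It also shows that $\lambda\mapsto\hp_\lambda$ is differentiable in $L^2$, so $\langle\tilde n,\partial_i\hp_{\hlo}\rangle=0$ at an interior minimizer. Hence
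\[
|(J^*\tilde n)_i|=|\langle\tilde n,\partial_i\hp_{\lr}-\partial_i\hp_{\hlo}\rangle|\le K\|\tilde n\|\delta,
\]
and $|e_2|\le\eta^{-1}|J^*\tilde n|\le\hat E_2$.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}
\label{app:two}

\begin{lemma}
\label{lem:young}
Let $k\ge0$, $l\in\{0,1,2\}$, and $f\in L^2$ with $w\nabla^lf\in L^2$. Then, with a constant depending only on $k$,
\[
\|w\nabla^l\hat f\|\lesssim s^k\min\big\{\|w\nabla^lf\|,\ \rho^{-1-l}\|wf\|_{L^1}\big\}.
\]
The second entry is omitted if $\rho=0$ or $wf\notin L^1$.
\end{lemma}

\begin{proof}
Let $\rho>0$. Since $w(X+Y)\le w(X)w(Y)$, Young's inequality gives $\|w(f_1*f_2)\|\le\|wf_1\|_{L^1}\|wf_2\|$. Apply this to both forms of $\nabla^l\hat f=g_\rho*\nabla^lf=f*\nabla^lg_\rho$. The substitution $X=\rho Z$ and the bound $w(\rho Z)\le s^kw(Z)$ give $\|wg_\rho\|_{L^1}\lesssim s^k$ and $\|w\nabla^lg_\rho\|\lesssim s^k\rho^{-1-l}$.
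\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
On a bounded range of $\rho$, use the first entry of the minimum. On $[0,\infty)$, use the first for $\rho\le1$ and the second for $\rho>1$. Applying the lemma to $p$, and without weight to $n$ and $p_{\lo}$, we get
\[
\|w\nabla^l\hp\|\lesssim s^{k-1-l},\qquad \|\hat n\|\lesssim\nu s^{-1},\qquad \|g_\rho*p_{\lo}\|\lesssim s^{-1}.
\]
Here the relevant norms of $p_{\lo}$ are bounded by those of $wp$, by \eqref{eq:growth}. The chain rule reads
\[
\partial_i\hp_\lambda=\nabla\hp(a)\cdot\partial_ia,\qquad
\partial_{ij}\hp_\lambda=\nabla\hp(a)\cdot\partial_{ij}a+(\partial_ia)^T\nabla^2\hp(a)\,\partial_ja .
\]
Substituting $Y=a_\lambda(X)$ and using \eqref{eq:growth}, we obtain $\|\hp_\lambda\|\lesssim\|w\hp\|\lesssim s^{k-1}$ and
\begin{equation}
\label{eq:chain}
\sqrt{\tr G}\lesssim\|w\nabla\hp\|\lesssim s^{k-2},\qquad
K\lesssim\|w\nabla\hp\|+\|w\nabla^2\hp\|\lesssim s^{k-2}(1+s^{-1}).
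\end{equation}
By the minimality of $\hlo$,
\begin{equation}
\label{eq:noise}
\|\tilde n\|\le\|\hq-\hp_{\lo}\|\le\|\hat n\|+\|g_\rho*p_{\lo}-\hp_{\lo}\|\lesssim(\nu+\chi)s^{k-1}.
\end{equation}
Indeed, the last difference vanishes for isometries because $g_\rho$ is radial, and otherwise we bound its two terms separately. Inserting \eqref{eq:chain} and \eqref{eq:noise} in \eqref{eq:E} proves \eqref{eq:main}.

\emph{Case (a).} Translation by $Z$ is strongly continuous for the norm $\|w\,\cdot\|$ and has operator norm at most $w(Z)$. By dominated convergence, $\nabla\hp=\int g_1(Z)\nabla p(\cdot-\rho Z)\,dZ$ is therefore continuous in $\rho\ge0$ for this norm. By the chain rule and \eqref{eq:growth}, so are $J$ and $\eta$. Being positive on $[0,\rho_{\max}]$, $\eta$ is bounded below there, and $\kappa\lesssim1$.

\emph{Case (b).} Take $k=0$. Choose $\varepsilon>0$ such that $|\F p(\xi)|\ge\frac12|\int p|$ for $|\xi|\le\varepsilon$. For a unit vector $\zeta$, Plancherel's formula gives
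\[
\zeta^TG\zeta=\frac1{4\pi^2}\int(\zeta\cdot\xi)^2|\F p(\xi)|^2e^{-\rho^2|\xi|^2/2}d\xi
\gtrsim\int_{|\xi|\le\varepsilon/s}(\zeta\cdot\xi)^2d\xi\asymp s^{-4}.
\]
So $\eta^{-1}\lesssim s^4$. Also $\sqrt{\tr G}\lesssim s^{-2}$, and $K\lesssim\|\nabla^2\hp\|\lesssim s^{-3}$ because $\partial_{ij}a=0$. Finally $\|\tilde n\|\le\|\hat n\|\le\nu$ for every $n\in L^2$. Now \eqref{eq:E} gives $\hat E_1\lesssim s^{-1}\delta^2$ and $\hat E_2\lesssim\nu s\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}
\label{app:three}

\subsection{The normal equations at large filter sizes}

\begin{lemma}
\label{lem:limit}
Under the hypotheses of Theorem \ref{thm:three} on $p$ and the model, there is $\rho_0\ge1$ such that $\|J^+\|\lesssim\rho^3$ for $\rho\ge\rho_0$. Moreover, the map $\lambda\mapsto J^+\hp_\lambda$ is bounded in $C^2$ on every compact set of parameters, uniformly in $\rho\ge\rho_0$.
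\end{lemma}

\begin{proof}
We may assume $m=1$ by rescaling $p$. We may also assume $\bar X=0$. Indeed, centering $p$ amounts to the smooth change of parameters $b\mapsto b+\sigma R_\theta\bar X$, which multiplies $J^+$ by a fixed invertible matrix. If $\sigma$ or $\theta$ is frozen, delete the corresponding rows and columns in what follows.

For parameters $\lambda,\lambda'$, put $v=\sigma^2+\sigma'^2$, $U=\sigma R_\theta Y$ and $U'=\sigma'R_{\theta'}Y'$, and let $t=\rho^{-2}$. We have $\hp_\lambda(X)=\sigma^2\int g_{\sigma\rho}(X-b-U)p(Y)\,dY$ and $g_{\sigma\rho}*g_{\sigma'\rho}=g_{\rho\sqrt v}$. Therefore
\[
H(t,\lambda,\lambda'):=\pi\rho^2\langle\hp_\lambda,\hp_{\lambda'}\rangle
=\frac{\sigma^2\sigma'^2}{v}\iint e^{-t|b-b'+U-U'|^2/v}\,p(Y)p(Y')\,dY\,dY'.
\]
All moments of $|p|$ are finite, so the right side is smooth in all variables for $t\ge0$. Write $H=H_0+tH_1+t^2H_2+t^3H_3$, where $H_0,H_1,H_2$ do not depend on $t$ and $H_3$ is smooth for $t\ge0$. Terms that are linear in $U$ or in $U'$ integrate to zero. With $S_\theta=R_\theta SR_\theta^T$, this gives
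\begin{gather*}
H_0=\frac{\sigma^2\sigma'^2}{v},\qquad
H_1=-\frac{\sigma^2\sigma'^2}{v^2}\big(|b-b'|^2+v\tr S\big),\\
H_2\big|_{b=b'}=\frac{2\sigma^4\sigma'^4}{v^3}\tr(S_\theta S_{\theta'})+(\text{a function of }\sigma,\sigma').
\end{gather*}
In $H_2$, the angles enter only through the term $4(U\cdot U')^2$ of $|U-U'|^4$. If $\gamma$ is the difference of the eigenvalues of $S$, then $\tr(S_\theta S_{\theta'})=\frac12(\tr S)^2+\frac12\gamma^2\cos2(\theta-\theta')$.

Let $W=\pi\diag(\rho^2,\rho^4,\rho^4,\rho^6)$ and
\[
\Phi_t(\lambda):=WJ^*\hp_\lambda=\big(\partial_{\sigma'}H,\ t^{-1}\nabla_{b'}H,\ t^{-2}\partial_{\theta'}H\big)\big|_{\lambda'=\lr}.
\]
Since $H_0$ does not involve $b',\theta'$, and $H_1$ does not involve $\theta'$, the map $\Phi$ extends smoothly to $t=0$, with $\Phi_0=(\partial_{\sigma'}H_0,\nabla_{b'}H_1,\partial_{\theta'}H_2)|_{\lambda'=\lr}$. The first entry of $\Phi_0$ depends only on $\sigma$. The next two are a function of $\sigma$ times $b-b_r$. So $D\Phi_0(\lr)$ is lower triangular, and the formulas above give its diagonal as
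\[
1,\quad \tfrac12,\quad \tfrac12,\quad \tfrac12\sigma_r^2\gamma^2 .
\]
By (ii) it is invertible. Hence $D\Phi_t(\lr)=WG$ has a uniformly bounded inverse for small $t$. Both claims now follow from
\[
\|J^+\|^2=\|G^{-1}\|=\|(WG)^{-1}W\|\lesssim\rho^6,\qquad J^+\hp_\lambda=(WG)^{-1}\Phi_t(\lambda).\qedhere
\]
\end{proof}

\subsection{Bounds on the two error components}

\begin{proof}[Proof of Theorem \ref{thm:three}]
For $\rho\le\rho_0$, Appendix \ref{app:two} gives $\hat E_1\lesssim\delta^2$, $\|J^+\|=\eta^{-1/2}\lesssim1$ and $\|\tilde n\|\lesssim\nu+\chi$, which suffices. Let $\rho\ge\rho_0$. The vector $e_1$ is the first-order Taylor remainder of $\lambda\mapsto J^+\hp_\lambda$, so $|e_1|\lesssim\delta^2$ by Lemma \ref{lem:limit}.

Put $N(f)=\int(1+|X|)|f|$. If $\int z=0$, then $\hat z=\int z(Y)\big(g_\rho(\cdot-Y)-g_\rho\big)dY$, and so
\begin{equation}
\label{eq:meanzero}
\|\hat z\|\le\|\nabla g_\rho\|\,N(z)\lesssim\rho^{-2}N(z).
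\end{equation}
For any $f$ with $N(f)<\infty$, apply this to $z=f-(m^{-1}\int f)\,p$. Lemma \ref{lem:limit} gives $\|J^+\|\lesssim\rho^3$ and, at the identity transformation, $|J^+\hp|\lesssim1$. Thus
\begin{equation}
\label{eq:Jf}
|J^+\hat f|\lesssim\rho\,N(f).
\end{equation}
Since $N(q)\lesssim\nu+1$, we conclude that $|e_2|\le|J^+\hq|+|J^+\hp_{\hlo}|\lesssim(\nu+1)\rho$. This settles the case $\chi=1$.

Let $\chi=0$, and put $\alpha=m^{-1}\int n$, so that $|\alpha|\lesssim\nu$. If $|\alpha|>\frac12$, then $\nu+1\lesssim\nu$ and we are done. Otherwise, let $z=n-\alpha p_{\lo}$ and $h=\hp_{\hlo}-\hp_{\lo}$. Isometries preserve integrals and commute with the filter. Hence $\int z=0$, $N(z)\lesssim\nu$, and $\hq=(1+\alpha)\hp_{\lo}+\hat z$. All the $\hp_\lambda$ have the same norm, so the minimality of $\hlo$ gives
\[
0\le\langle\hq,h\rangle=-\tfrac12(1+\alpha)\|h\|^2+\langle\hat z,h\rangle .
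\]
Therefore $\|h\|\le4\|\hat z\|\lesssim\nu\rho^{-2}$ by \eqref{eq:meanzero}. As $\tilde n=\hat n-h$, \eqref{eq:Jf} yields
\[
|e_2|\le|J^+\hat n|+\|J^+\|\,\|h\|\lesssim\nu\rho.\qedhere
\]
\end{proof}

\section{Proof of the results on the limits of the rates}
\label{app:examples}

\subsection{Proof of Proposition \ref{prop:one}}

\begin{proof}
For this pattern,
\begin{equation}
\label{eq:atom}
\hp=\frac{\sqrt2}{s\sqrt{s^2+1}}\exp\Big(-\frac{x^2}{s^2}-\frac{y^2}{s^2+1}\Big),\qquad
(x\partial_y-y\partial_x)\hp=\frac{2xy}{s^2(s^2+1)}\,\hp .
\end{equation}
Since $\hq=\hp$, the unique minimizer $\hlo$ is the identity, and $\delta$ is a positive constant. Up to a common translation, the tangent vectors at $\lr$ are $\hp$ times linearly independent polynomials, so $\eta>0$.

Rescale $x$ by $s$ and $y$ by $\sqrt{s^2+1}$ to compute norms. The first and second derivatives in a translation parameter have norms $\asymp s^{-2}$ and $\asymp s^{-3}$. The first and second derivatives in $\sigma$ both have norms $\asymp s^{-1}$. By \eqref{eq:atom}, the derivative in $\theta$ has norm $\asymp s^{-3}$. Every diagonal entry of $G$ lies between $\eta$ and $\tr G$. Hence $\hat E_1\gtrsim s^{-3}s^{6}s^{-2}=s$ if $\theta$ is free, and $\hat E_1\gtrsim s^{-1}s^4s^{-1}=s^2$ if $\sigma$ is free.
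\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}

\begin{proof}
Take $\Lambda=[-1,1]^d$ and $q=p_0+n$. In each example $\|\hp_\lambda\|$ does not depend on $\lambda$. So $\hlo$ maximizes $\Gamma(\lambda)=\langle\hq,\hp_\lambda\rangle$, and
\[
\hle-\lr=G^{-1}\nabla_\lambda\Gamma(\lr).
\]
It suffices to show that $\Gamma$ has its only maximum at $0$ for every $\rho\geq 0$, and that this step has size $\gtrsim s^2$ for large $s$. Let $(r,\varphi)$ be the polar coordinates of $\xi$.

\emph{Without (i).} Take translations, with $\F p=r^2e^{-r^2/4}$ and $\F n=e^{-r^2/4}$. Then
\[
4\pi^2\Gamma(b)=\int\cos(b\cdot\xi)\,(r^4+r^2)e^{-s^2r^2/2}d\xi,
\]
which is maximal only at $b=0$. Substitute $\xi=\omega/s$. For fixed $b_r\ne0$, dominated convergence gives $|\nabla_b\Gamma(b_r)|\asymp s^{-6}$ for large $s$, whereas $G$ is a positive constant times $s^{-8}I$.

\emph{Without (ii) or (iii).} Take translations and rotations, with
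\[
\F p=(1+r^{2j}\cos^2\varphi)e^{-r^2/4},\qquad \F n=r^{2j-2}\cos^2\varphi\;e^{-r^2/4},\qquad j\in\{1,2\}.
\]
Here $p$ is a Schwartz function with $m=1$, $\bar X=0$ and $S=-\nabla^2\F p(0)$. For $j=2$, we have $S=\frac12I$ and $n$ is a Schwartz function, so only (ii) fails. For $j=1$, we have $S=\diag(-\frac32,\frac12)$ and $n\in L^2\setminus L^1$, so only (iii) fails.

Since $\F p$ and $\F q$ are positive, $\Gamma(b,\theta)<\Gamma(0,\theta)$ for $b\ne0$. Put $I_l=\int_0^\infty r^{l+1}e^{-s^2r^2/2}dr\asymp s^{-l-2}$. Integration in $\varphi$ gives
\[
4\pi^2\Gamma(0,\theta)=\mathrm{const}+\tfrac\pi4(I_{4j}+I_{4j-2})\cos2\theta,\qquad 4\pi^2G_{\theta\theta}=\pi I_{4j}.
\]
Thus the only maximum is at $0$. Take $b_r=0$ and $\theta_r=\frac12$. The translation tangents are odd and independent, and the rotation tangent is even, so $G$ is block diagonal and invertible. The step in $\theta$ is $-\frac12(1+I_{4j-2}/I_{4j})\sin1$, whose size is $\asymp s^2$.

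\emph{An affine model.} Take $a_\theta(X)=R_{-\theta}\diag(1,\sqrt2)X$, $p=e^{-x^2-y^2/2}$ and $n=0$. Conditions (i)--(iii) hold, and $\hq=s^{-2}e^{-|X|^2/s^2}$. Substitute $Y=\diag(1,\sqrt2)X$ in $\Gamma$, and use \eqref{eq:atom} together with
\[
\int e^{-Y^T(P^{-1}+Q^{-1})Y}dY=\pi\Big(\frac{\det P\,\det Q}{\det(P+Q)}\Big)^{1/2}
\]
for $P=\diag(s^2,2s^2)$ and $Q=R_\theta\diag(s^2,s^2+1)R_\theta^T$. The result is
\[
\Gamma(\theta)=\sqrt2\,\pi\,s^{-1}\big(6s^2+2+\sin^2\theta\big)^{-1/2},
\]
which is maximal only at $\theta=0$. At $\theta_r=\frac12$ we have $|\Gamma'(\theta_r)|\asymp s^{-4}$, while $G\asymp s^{-6}$ by \eqref{eq:atom}.
\end{proof}

\end{document}
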